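\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Ball}{\mathcal{B}_d}
\newcommand{\CMI}{\mathrm{CMI}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The CMI--Accuracy Tradeoff in Stochastic Convex Optimization:\\ A Proof by Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attias, Dziugaite, Haghifam, Livni, and Roy proved that, in high-dimensional stochastic convex optimization, excess error $\eps$ forces conditional mutual information (CMI) of order $1/\eps^2$ for Lipschitz losses and $1/\eps$ for strongly convex losses. We give a self-contained one-page proof of both bounds that uses no fingerprinting lemma and no random matrix estimate. The hard distribution is uniform on a randomly rotated, shifted cross-polytope. One reflection shows that an accurate learner correlates with its training points, and the inequalities of Bessel and Donsker--Varadhan turn this correlation into information. The proof covers every sample size $n$ and improper learners. It needs only a constant failure probability and dimension $16n^2$, in place of $\Omega(n^2\log n)$.
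\end{abstract}

\section{Introduction}

Present a learner with one point from each of $n$ independent pairs of data points. Its \emph{conditional mutual information} (CMI) \cite{SZ20} measures how much its output tells an observer, who knows all the pairs, about which points were presented. Small CMI implies generalization, and Livni \cite{Liv23} asked whether optimal learners in \emph{stochastic convex optimization} (SCO) can have small CMI.

Attias, Dziugaite, Haghifam, Livni, and Roy \cite{ADHLR24} showed that they cannot. In high dimension, a learner with excess error $\eps$ has CMI $\Omega(1/\eps^2)$ on some distribution, however many samples it receives. Their proof, like the later argument of Yueksel \cite{Yue26}, rests on two substantial tools. A fingerprinting lemma shows that the output correlates with the training points. A bound on the operator norm of a random matrix shows that this correlation is spread over many points. This leads to the question we study:
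\begin{center}
\emph{Can the CMI--accuracy tradeoff be proved without either tool?}
\end{center}

\subsection{Contributions}

\paragraph{Key result: a proof by reflection.}
We show that it can, by changing the hard distribution. Hide a uniformly random orthonormal basis of $\R^d$, and call one of its vectors $u$. A data point is $ru+W/4$, where $r=2\eps$ and $W$ is one of the other basis vectors with a random sign. An accurate learner must output a vector aligned with $u$.

When $d\gg n^2$, the vectors $W_i$ of the training points and $W_i'$ of the held-out points are usually orthonormal. In that case
\[
u-4r\sum_{i=1}^n (W_i-W_i')
\]
is orthogonal to every training point. Reflecting the hidden basis along this vector negates the vector and leaves the training set unchanged, so the output is uncorrelated with it. Alignment with $u$ therefore forces the output to favor the $W_i$ over the $W_i'$ by a total of order $1/r$. By Bessel's inequality, the $n$ individual differences form a vector of bounded norm. Such a vector can have correlation $1/r$ with $n$ fair signs only if it carries $\Omega(1/r^2)$ nats about them.

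\paragraph{Strength of the result.}
We recover Theorems 4.1 and 4.2 of \cite{ADHLR24} in full, under weaker assumptions on the dimension and the failure probability. Those theorems assert that a hard problem exists, and our problems have data in a Euclidean ball. A short rounding argument, not needed for the two theorems, also gives the bounds for the particular hypercube problems of \cite{ADHLR24}. We do not treat that paper's separate results on membership inference and individual-sample CMI.

\subsection{Organization}
Section~\ref{sec:related} compares the proof with earlier ones, and Section~\ref{sec:prelim} fixes definitions. The theorems are stated in Section~\ref{sec:main}, and two consequences are recalled in Section~\ref{sec:impl}. Sections~\ref{sec:cvx} and~\ref{sec:scvx} contain the complete proofs of the two tradeoffs. Appendix~\ref{app:cube} treats the hypercube.

\section{Related Work}\label{sec:related}

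\paragraph{Information Lower Bounds in SCO.}
Livni \cite{Liv23} proved dimension-dependent lower bounds on the mutual information between the sample and the output. Feldman, Lyu, and Talwar \cite{FLT26} sharpened them using strong data processing inequalities. Neither result bounds the CMI, which is the smaller quantity.

Apart from \cite{ADHLR24}, the closest work is that of Yueksel \cite{Yue26}. It bounds the information in the loss differences, and hence the CMI, for a broad class of losses. Its main theorem is stated for proper learners at the optimal sample size. It needs only $d\gtrsim n$, a better dependence on the dimension than ours. Specialized to the linear loss, its argument is the simplest earlier route to the tradeoff that we know. It already passes directly from correlation to information, without the thresholding of \cite{ADHLR24}, and we claim no novelty for that step. Our simplification is in the first two rows of Table~\ref{tab:compare}.

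\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{3.1cm}p{4.1cm}p{3.9cm}p{3.5cm}@{}}
\toprule
Step & \cite{ADHLR24} & \cite{Yue26} & This paper\\
\midrule
Accuracy forces correlation & Weighted fingerprinting lemma; moments of the prior & Beta fingerprinting lemma; moments of the prior & One reflection\\[3pt]
The correlation is spread out & Operator norm of a random matrix & Operator norm of a random matrix & Birthday bound; Bessel's inequality\\[3pt]
Correlation forces information & Sub-Gaussian tails; Paley--Zygmund; Fano & Binary entropy inequality; Cauchy--Schwarz & Donsker--Varadhan\\
\bottomrule
\end{tabular}
\caption{Ingredients of the three proofs.}\label{tab:compare}
\end{table}

\paragraph{Fingerprinting.}
Fingerprinting lemmas \cite{BUV14,DSSUV15,SU17,KLSU19} relate an estimator's correlation with the mean to its correlation with the sample. They are typically proved by integrating by parts against a prior on product distributions, and they also underlie the tracing results of \cite{VHADLR25}. Our identity \eqref{eq:reflect} has the same form as the beta-prior lemma of Steinke and Ullman \cite{SU17}, but it holds by symmetry.

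\paragraph{Rotations and Orthogonal Data.}
Hiding an instance by a rotation, so that an algorithm gains nothing outside the span of what it has seen, is a classical idea in oracle complexity \cite{NY83,WS16}. A related idea appears in lower bounds for rotation-invariant learners \cite{Ng04}. Haghifam et al.\ \cite{HRTSRD23} used basis vectors as data, in dimension of order $n^2$, to show that CMI bounds fail for gradient descent. Our use of the Donsker--Varadhan inequality is the standard one from information-theoretic generalization bounds \cite{RZ16,XR17,SZ20}. Handling improper learners by projection follows \cite{ADHLR24}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Logarithms are natural. We write $e_1,\dots,e_d$ for the standard basis of $\R^d$, and $\Ball(R)$ for the Euclidean ball of radius $R$ about the origin. The Euclidean projection onto $\Ball(1)$, a $1$-Lipschitz map, is denoted by $\Pi$. A \emph{uniformly random} orthogonal matrix $Q$ is one drawn from the Haar probability measure on $O(d)$. For every fixed $H\in O(d)$, the matrix $QH$ has the same law as $Q$.

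\subsection{Background on Information Theory}
We use the chain rule, the data processing inequality, and the Donsker--Varadhan inequality (see \cite{PW}). The last says that, for every bounded measurable $g$,
\begin{equation}\label{eq:dv}
I(X;Y)\ \ge\ \E\, g(X,Y)-\log \E\, e^{g(X',Y)},
\end{equation}
where $X'$ has the law of $X$ and is independent of $Y$.

\subsection{Stochastic Convex Optimization}
An SCO problem consists of a convex set $\Theta\subseteq\R^d$, a data space $\Z$, and a loss $f(\theta,z)$ that is convex in $\theta$. For a distribution $\D$ on $\Z$, put $F_\D(\theta)=\E_{Z\sim\D}f(\theta,Z)$. An algorithm $\A_n$ is a measurable, possibly randomized, map from $\Z^n$ to $\R^d$. It is \emph{proper} if its output always lies in $\Theta$. Improper algorithms are allowed whenever $f(\cdot,z)$ is defined on all of $\R^d$.

\begin{definition}
The algorithm $\A_n$ is \emph{$(\eps,\delta)$-accurate} if, for every $\D$ and for $S_n\sim\D^{\otimes n}$,
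\[
\Pr\Big(F_\D(\A_n(S_n))-\min_{\theta\in\Theta}F_\D(\theta)\le\eps\Big)\ge 1-\delta .
\]
\end{definition}
In the language of \cite{ADHLR24}, a sequence $(\A_n)$ is an \emph{$\eps$-learner with sample complexity $N$} if $\A_n$ is $(\eps,\delta)$-accurate whenever $n\ge N(\eps,\delta)$.

\subsection{Conditional Mutual Information}
\begin{definition}[\cite{SZ20}]\label{def:cmi}
Let $\tilde Z=(Z_{j,i})_{j\in\{0,1\},\,1\le i\le n}$ have i.i.d.\ entries with law $\D$. Let $U$ be uniform on $\{0,1\}^n$ and independent of $\tilde Z$, and put $S_n=(Z_{U_i,i})_{i\le n}$. Then
\[
\CMI_\D(\A_n)=I\big(\A_n(S_n);U\mid\tilde Z\big).
\]
\end{definition}
Since $U$ and $\tilde Z$ are independent, the chain rule gives $\CMI_\D(\A_n)=I\big(U;(\A_n(S_n),\tilde Z)\big)$. By data processing, applying a fixed map to the output cannot increase the CMI.

\section{Main Results}\label{sec:main}

We use two problems. Both have data space $\Z=\Ball(1/2)$, and neither depends on $n$ or $\eps$:
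\begin{align*}
\mathcal P_{\rm cvx}:&\quad \Theta=\Ball(1), & f(\theta,z)&=-\ip{\theta}{z}+\tfrac12\max\{\norm\theta-1,0\};\\
\mathcal P_{\rm scvx}:&\quad \Theta=\Ball(1/2), & f(\theta,z)&=\tfrac12\norm{\theta-z}^2 .
\end{align*}
The first loss is convex and $1$-Lipschitz on $\R^d$, and it is linear on $\Theta$. The second is $1$-strongly convex, and it is $1$-Lipschitz on $\Theta$.

\begin{theorem}[\textbf{CMI--accuracy tradeoff}]\label{thm:cvx}
Let $0<\eps\le1/8$, $\delta\le1/8$, and $d\ge16n^2$. For every $(\eps,\delta)$-accurate algorithm $\A_n$ for $\mathcal P_{\rm cvx}$, proper or not, some distribution $\D$ satisfies
\[
\CMI_\D(\A_n)\ge 2^{-14}/\eps^{2}.
\]
\end{theorem}

\begin{theorem}[\textbf{CMI--accuracy tradeoff under strong convexity}]\label{thm:scvx}
Let $0<\eps\le1/128$, $\delta\le1/8$, and $d\ge16n^2$. For every $(\eps,\delta)$-accurate algorithm $\A_n$ for $\mathcal P_{\rm scvx}$, proper or not, some distribution $\D$ satisfies
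\[
\CMI_\D(\A_n)\ge 2^{-15}/\eps .
\]
\end{theorem}

These apply to an $\eps$-learner at every $n\ge N(\eps,\delta)$. They therefore imply Theorems 4.1 and 4.2 of \cite{ADHLR24}, which assume $d\ge\Omega(n^2\log n)$ together with $\delta\le\eps$ and $\delta=O(1/n^2)$, respectively. For constant $\delta$ both rates are optimal, because a learner may discard all but $O(1/\eps^2)$, respectively $O(1/\eps)$, of its samples \cite[Sections 6.3 and 7.2]{ADHLR24}.

\begin{remark}
The constant hidden in $\Omega(n^2\log n)$ plays no role in this comparison. Fix $z\in\Z$ of maximal norm and let $\eps\le1/9$. For the two distributions on $\{z,-z\}$ with means $\pm3\sqrt\eps\,z$, the sign of $\ip{\A_n(S_n)}{z}$ must identify the distribution with probability at least $7/8$. Their $n$-fold products are within total variation distance $3n\sqrt\eps$, so $n\ge1/(4\sqrt\eps)$. Thus $\log n$ exceeds any given constant once $\eps$ is small enough.
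\end{remark}

The same rates hold for the specific problems in Sections 6 and 7 of \cite{ADHLR24}.

\begin{theorem}[\textbf{Data on the hypercube}]\label{thm:cube}
Let $\Z=\{\pm1/\sqrt d\}^d$, $0<\eps\le2^{-13}$, $\delta\le1/8$, and $d\ge16n^2$. In each case below, every $(\eps,\delta)$-accurate algorithm $\A_n$ satisfies the stated bound for some distribution $\D$ on $\Z$.
\begin{enumerate}
\item[(a)] For $\Theta=\Ball(1)$ and $f(\theta,z)=\min_{w\in\Theta}\{-\ip wz+\norm{\theta-w}\}$, which equals $-\ip\theta z$ on $\Theta$, the bound is $\CMI_\D(\A_n)\ge2^{-16}/\eps^2$.
\item[(b)] For $\Theta=\R^d$ and $f(\theta,z)=-\ip\theta z+\frac12\norm\theta^2$, the bound is $\CMI_\D(\A_n)\ge2^{-17}/\eps$.
\end{enumerate}
\end{theorem}

\section{Implications}\label{sec:impl}

Two consequences observed in \cite{ADHLR24} inherit the new proof. Assume the hypotheses of Theorem~\ref{thm:cvx}.

\paragraph{Generalization Bounds.}
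At the optimal sample size $n=O(1/\eps^2)$, the theorem gives $\CMI_\D(\A_n)=\Omega(n)$. A generalization bound of order $\sqrt{\CMI_\D(\A_n)/n}$ then stays above a constant as $\eps\to0$.

\paragraph{Sample Compression.}
A sample compression scheme of size $k$ has CMI at most $k\log(2n)$ \cite{SZ20}. An $(\eps,\delta)$-accurate scheme therefore needs $k\ge2^{-14}/(\eps^2\log(2n))$.

\section{Lower Bound for Convex Lipschitz Problems}\label{sec:cvx}

\subsection{Construction of the Hard Distributions}
Fix $0<r\le1/4$. For $Q\in O(d)$, let $\D_Q$ be the law of
\[
Q\big(re_d+\tfrac14w\big),\qquad w\text{ uniform on }\{\pm e_1,\dots,\pm e_{d-1}\}.
\]
This distribution is supported in $\Ball(1/2)$. Its mean is $ru$, where $u=Qe_d$.

\subsection{The Information Cost of Finding the Mean Direction}

\begin{lemma}\label{lem:main}
Let $d\ge16n^2$, and let $\bar\A_n$ be an algorithm with outputs in $\Ball(1)$. Draw $Q$ uniformly at random, draw $S_n\sim\D_Q^{\otimes n}$, and put $\bar\theta=\bar\A_n(S_n)$. If $\E\ip{\bar\theta}{u}\ge1/4$, then $\CMI_{\D_Q}(\bar\A_n)\ge(64r)^{-2}$ for some $Q$.
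\end{lemma}

\begin{proof}
Write $Z_{j,i}=Q(re_d+w_{j,i}/4)$, where the $w_{j,i}$ are uniform on $\{\pm e_1,\dots,\pm e_{d-1}\}$, and $Q$, $U$, and all the $w_{j,i}$ are independent. Given $Q$, this is the experiment of Definition~\ref{def:cmi} for $\D_Q$. Let $G$ be the event that the $2n$ vectors $w_{j,i}$ are pairwise orthogonal. A union bound gives $\Pr(G^c)\le\binom{2n}{2}/(d-1)\le1/8$. Put
\[
\sigma_i=2U_i-1,\qquad \Delta_i=w_{1,i}-w_{0,i},\qquad T_i=\mathbf 1_G\,\ip{\bar\theta}{Q\Delta_i}.
\]
On $G$ the vectors $Q\Delta_i$ are orthogonal and have squared norm $2$. Hence $\sum_iT_i^2\le2$ always, by Bessel's inequality.

\smallskip\noindent\emph{Step 1: Reflection.}
Condition on $U$ and on values of the $w_{j,i}$ for which $G$ holds. The matrix $Q$ remains uniform, and the training points are $Qs_1,\dots,Qs_n$, where $s_i=re_d+w_{U_i,i}/4$. Consider the nonzero vector
\[
v=e_d-4r\sum_{i=1}^n\sigma_i\Delta_i=e_d-4r\sum_{i=1}^n\big(w_{U_i,i}-w_{1-U_i,i}\big).
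\]
For every $i$ we have $\ip{v}{s_i}=r-4r\cdot\frac14=0$. So the reflection $H$ in the hyperplane $v^\perp$ fixes every $s_i$ and sends $v$ to $-v$. Replacing $Q$ by $QH$ preserves the law of $Q$, leaves the training set unchanged, and negates $Qv$. The algorithm sees only the training set, so $\ip{\bar\theta}{Qv}$ has conditional mean zero. Averaging over the conditioning gives $\E[\mathbf 1_G\ip{\bar\theta}{Qv}]=0$, that is,
\begin{equation}\label{eq:reflect}
4r\,\E\sum_{i=1}^n\sigma_iT_i=\E\big[\mathbf 1_G\ip{\bar\theta}{u}\big].
\end{equation}
The right side is at least $\frac14-\Pr(G^c)\ge\frac18$. With $\lambda=1/(64r)$, this says that $\E\sum_i\sigma_iT_i\ge2\lambda$.

\smallskip\noindent\emph{Step 2: From correlation to information.}
Fix a value of $Q$ for which $\E[\sum_i\sigma_iT_i\mid Q]\ge2\lambda$, and work under $\D_Q$ from now on. The $w_{j,i}$ are determined by $\tilde Z$, so $(T_i)_{i\le n}$ is a function of $(\bar\theta,\tilde Z)$. Apply \eqref{eq:dv} with $X=U$, $Y=(\bar\theta,\tilde Z)$, and $g=\lambda\sum_i\sigma_iT_i$. Using $\cosh x\le e^{x^2/2}$ and $\sum_iT_i^2\le2$, we obtain
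\[
\CMI_{\D_Q}(\bar\A_n)\ \ge\ 2\lambda^2-\log\E\prod_{i=1}^n\cosh(\lambda T_i)\ \ge\ 2\lambda^2-\lambda^2\ =\ (64r)^{-2}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cvx}}
Take $r=2\eps$. Let $\hat\theta=\A_n(S_n)$ and $\bar\theta=\Pi(\hat\theta)$. Since $\norm{\hat\theta-\bar\theta}=\max\{\norm{\hat\theta}-1,0\}$ and $\norm z\le1/2$, we have $f(\hat\theta,z)\ge-\ip{\bar\theta}{z}$ for all $z\in\Z$. The minimum of $F_{\D_Q}$ over $\Theta$ is $-r$, so the excess error of $\hat\theta$ is at least $r(1-\ip{\bar\theta}{u})$.

For every $Q$, accuracy therefore gives $1-\ip{\bar\theta}{u}\le\eps/r=1/2$ with probability at least $1-\delta$. This quantity never exceeds $2$, so
\[
\E\ip{\bar\theta}{u}\ \ge\ 1-\tfrac12-2\delta\ \ge\ \tfrac14 .
\]
By Lemma~\ref{lem:main} and data processing, $\CMI_{\D_Q}(\A_n)\ge(128\eps)^{-2}$ for some $Q$. \qed

\section{Lower Bound for Strongly Convex Problems}\label{sec:scvx}

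\begin{proof}[Proof of Theorem~\ref{thm:scvx}]
Use the same distributions with $r=2\sqrt{2\eps}\le1/4$. Let $\hat\theta=\A_n(S_n)$ and $\bar\theta=\Pi(\hat\theta/r)$. Under $\D_Q$ the excess error is $\frac12\norm{\hat\theta-ru}^2$. So, with probability at least $1-\delta$,
\[
1-\ip{\bar\theta}{u}\ \le\ \norm{\bar\theta-u}\ \le\ \norm{\hat\theta/r-u}\ \le\ \sqrt{2\eps}/r\ =\ \tfrac12 .
\]
As before, $\E\ip{\bar\theta}{u}\ge1/4$. By Lemma~\ref{lem:main} and data processing, $\CMI_{\D_Q}(\A_n)\ge(64r)^{-2}=2^{-15}/\eps$ for some $Q$.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:cube}}\label{app:cube}

We round samples from $\D_Q$ to the hypercube in a way that nearly preserves their mean, and then apply Lemma~\ref{lem:main}. Take $r=4\eps$ in case (a) and $r=4\sqrt{2\eps}$ in case (b). In both cases $r\le1/16$.

\paragraph{Step 1: Rounding nearly preserves the mean.}
For $z\in\R^d$, let $\rho(z)$ be the random point of $\{\pm1/\sqrt d\}^d$ with independent coordinates whose $k$-th coordinate has mean $\sin(\sqrt d\,z_k)/\sqrt d$. Let $\D'_Q$ be the law of $\rho(Z)$ for $Z\sim\D_Q$, and let $\mu'$ be its mean. The identity $\sin(x+y)+\sin(x-y)=2\sin x\cos y$ gives
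\[
\sqrt d\,\mu'_k=c_k\sin(\sqrt d\,ru_k),\qquad c_k=\frac1{d-1}\sum_{a=1}^{d-1}\cos\big(\sqrt d\,Q_{ka}/4\big).
\]
The rows of $Q$ are unit vectors and $1-\cos y\le y^2/2$, so $0\le1-c_k\le\frac{d}{32(d-1)}\le\frac1{16}$. Together with $|\sin x-x|\le x^2/2$, this gives $|c_k\sin x-x|\le|x|/16+x^2/2$ for all real $x$. Therefore
\[
\eta:=\frac{\norm{\mu'-ru}}{r}\ \le\ \frac1{16}+\frac r2\Big(d\sum_{k=1}^du_k^4\Big)^{1/2}.
\]
For uniformly random $Q$, the vector $u$ is uniform on the unit sphere, so $\E u_k^4=3/(d(d+2))$. By Jensen's inequality, $\E\eta\le\frac1{16}+\frac{\sqrt3}{2}r\le\frac18$.

\paragraph{Step 2: An accurate learner finds $u$.}
Define $\bar\A_n$ as follows. It rounds its $n$ input points independently and runs $\A_n$ on the result to get $\hat\theta$. It returns $\bar\theta=\Pi(\hat\theta)$ in case (a), and $\bar\theta=\Pi(\hat\theta/r)$ in case (b). For every $Q$, the rounded points are i.i.d.\ from $\D'_Q$. So with probability at least $1-\delta$, the excess error of $\hat\theta$ under $\D'_Q$ is at most $\eps$. Suppose this event occurs.

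In case (a), for all $w\in\Ball(1)$ and $z\in\Z$,
\[
-\ip wz+\norm{\hat\theta-w}\ \ge\ -\ip wz+\norm{\bar\theta-w}\ \ge\ -\ip{\bar\theta}{z}.
\]
Thus $f(\hat\theta,z)\ge-\ip{\bar\theta}{z}$, and $\norm{\mu'}-\ip{\bar\theta}{\mu'}\le\eps=r/4$. Replacing $\mu'$ by $ru$ changes the left side by at most $2r\eta$, so $1-\ip{\bar\theta}{u}\le\frac14+2\eta$.

In case (b), we have $\norm{\hat\theta-\mu'}\le\sqrt{2\eps}=r/4$, so $1-\ip{\bar\theta}{u}\le\norm{\hat\theta/r-u}\le\frac14+\eta$.

In both cases, $\E\ip{\bar\theta}{u}\ge1-\frac14-2\E\eta-2\delta\ge\frac14$. Lemma~\ref{lem:main} now provides a $Q$ with $\CMI_{\D_Q}(\bar\A_n)\ge(64r)^{-2}$.

\paragraph{Step 3: Comparing the two CMIs.}
Fix this $Q$. Round all $2n$ entries of $\tilde Z$ independently to obtain $\tilde Z'$, and let $\hat\theta$ be the output of $\A_n$ on the entries of $\tilde Z'$ selected by $U$. Given $\tilde Z'$, the pair $(U,\hat\theta)$ is independent of $\tilde Z$. Hence
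\[
\CMI_{\D_Q}(\bar\A_n)=I\big(U;(\bar\theta,\tilde Z)\big)\le I\big(U;(\hat\theta,\tilde Z',\tilde Z)\big)=I\big(U;(\hat\theta,\tilde Z')\big)=\CMI_{\D'_Q}(\A_n).
\]
Finally, $(64r)^{-2}$ equals $2^{-16}/\eps^2$ in case (a) and $2^{-17}/\eps$ in case (b). \qed

\end{document}
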